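# Simplex Classifiers without Feature Collapse: Training a Deep Equilibrium Head under Class Imbalance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Neural Collapse (NC) in a Deep Equilibrium Model (DEQ) has been studied through the minimizers of a norm-constrained layer-peeled problem. We ask which parts of NC are produced by training itself. We analyze unregularized cross-entropy gradient flow for a linear DEQ head and for the matching explicit head, and find that they behave in opposite ways. In the terminal phase, the explicit head always removes within-class variability. The DEQ head has a terminal phase of finite length and can keep that variability forever. Under imbalance ratio $R$ and orthogonal initial features, the explicit head shrinks the minority classifiers relative to the majority ones by a factor of order $R^{-1/6}$. The DEQ head does not shrink them at all. For arbitrary class sizes, a sufficiently slow backbone, and data whose separation requires a full-rank classifier, the DEQ classifier converges to an exact simplex equiangular tight frame although the features never collapse. No reweighting, regularization or fixed classifier is used.

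## 1 Introduction

A Deep Equilibrium Model defines its features as the solution of a fixed-point equation [2]. Its output can therefore become arbitrarily large while its weights stay bounded. An explicit layer cannot do this.

Neural Collapse describes the last layer of a classifier trained past zero error [12]. Features concentrate at their class means, and the class means and classifier vectors align on a simplex equiangular tight frame (ETF). Class imbalance distorts this geometry [7, 16]. Sun and Shi [15] introduced a layer-peeled model with a linear DEQ head and argued that its minimizers suffer less from imbalance than those of an explicit head. They also limited their experiments to 100 epochs, because the DEQ became unstable on its way to the terminal phase.

This leaves a natural question. **If a DEQ head is trained through the terminal phase, what geometry does it reach, and does it have an advantage under imbalance?** The usual theory of this phase relies on the weights diverging towards a solution of a maximum-margin problem [9, 11]. That theory does not apply here, because the weights of a DEQ head stay bounded.

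We show that the advantage exists and comes from a conservation law. From the standard initialization, this law caps the singular values of the classifier at one. Every direction in which the logits diverge must reach the cap, however few samples push it there. A classifier that reaches the cap in all $K-1$ directions is a simplex ETF. On the other hand, the parameters travel only a short distance in the terminal phase, which can be too short to collapse the features.

Our contributions are:

- For any class sizes, we bound the length of the terminal phase of a DEQ head. We deduce a lower bound on within-class variability, and show that exact NC fails from almost every initialization (Theorem 3.3).
- In the majority/minority setting of [15], we compare the two heads along the whole trajectory from orthogonal features. The comparison holds for every imbalance ratio and every backbone learning rate (Theorem 4.1).
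- For arbitrary class sizes, we give conditions under which the DEQ classifier converges to an exact simplex ETF, with tight rates, while its features do not collapse (Theorems 4.4 and 4.5).

## 2 Background and related works

There are $K\ge2$ classes and $N$ samples. Sample $i$ belongs to class $k(i)$, class $k$ has $n_k\geq 1$ samples, and $Y\in\mathbb R^{K\times N}$ holds the one-hot labels. We write $\|\cdot\|$ for the Euclidean or spectral norm, $\hat A=A/\|A\|_F$, and $S=I_K-\frac1K\mathbf 1\mathbf 1^T$.

### 2.1 Deep Equilibrium Models

Kawaguchi [10] proved convergence for linear DEQs whose weights are normalized to keep the equilibrium well posed. Wu et al. [17] studied the bias of diagonal linear DEQs.

The closest work on dynamics is by Dandapanthula and Ramdas [5]. They found a conservation law linking the input and feedback matrices of a linear DEQ, and used it to show that squared-loss training stays well conditioned. The second law in Lemma 3.2 is theirs, and the first is its analogue for the classifier. Our regime is different: under cross-entropy, the limit is singular and the geometry is decided there. Growing instability during DEQ training was documented empirically in [3].

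### 2.2 Neural Collapse

The rows of $W$ form a unit-scale simplex ETF when $WW^T=S$. For features $X\in\mathbb R^{D\times N}$, let $J$ be the orthogonal projection of $\mathbb R^N$ onto the vectors that are constant on classes. Set

$$\Sigma_W(X)=\tfrac1NX(I-J)X^T,\qquad \Sigma_B(X)=\tfrac1NX\big(J-\tfrac1N\mathbf 1\mathbf 1^T\big)X^T .$$

Let $\bar X\in\mathbb R^{D\times K}$ hold the class means minus their average. We measure variability collapse, convergence to the ETF, and self-duality by

$$\mathcal{NC}1=\frac{\operatorname{tr}\Sigma_W(X)}{\operatorname{tr}\Sigma_B(X)},\qquad \mathcal{NC}2=\big\|\widehat{\bar X^T\bar X}-\hat S\big\|_F,\qquad \mathcal{NC}3=\big\|\hat W-\widehat{\bar X^T}\big\|_F .$$

For balanced data and explicit layers, cross-entropy gradient flow is studied in [9] and, with depth, in [8]. Under imbalance, the optimal geometry of explicit layers depends on the class sizes [6, 7, 16]. A simplex can be restored by fixing the classifier [18] or by changing the loss [4]. We know of no earlier result in which plain cross-entropy gradient flow learns an ETF classifier for arbitrary class sizes.

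### 2.3 Layer-peeled model and its gradient flow

As in [7, 13, 15], the backbone features $H\in\mathbb R^{D\times N}$ are free variables. The head produces features $X=EH$ and logits $Z=WX$, where $W\in\mathbb R^{K\times D}$. We write $U=WE$.

- **Explicit head:** $E=W_{\rm EX}$.
- **DEQ head:** $X$ solves $X=W_{\rm DEQ}X+H$ exactly. Thus $E=M^{-1}$, where $M=I-W_{\rm DEQ}$.

The margins and the summed cross-entropy are

$$q_{ij}(Z)=Z_{k(i),i}-Z_{j,i}\quad(j\ne k(i)),\qquad \mathcal L=\sum_i\log\Big(1+\sum_{j\ne k(i)}e^{-q_{ij}}\Big).$$

Let $F=Y-\operatorname{softmax}(Z)$. Gradient flow with relative backbone learning rate $\eta\ge0$ is

$$\dot W=FX^T,\qquad \dot H=\eta U^TF,\qquad \dot W_{\rm EX}=W^TFH^T\quad\text{or}\quad \dot M=-U^TFX^T. \tag{1}$$

The mean row of $W$ is constant and affects nothing else, so we take $\mathbf 1^TW=0$. For the DEQ head, $M(0)$ is invertible and $[0,T)$ is the maximal interval of existence. The subscript $\infty$ denotes a limit as $t\to T$.

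The *standard initialization* is $W=0$ and $E=I$. For the DEQ head, this means $W_{\rm DEQ}=0$.

Following [11], we use the smoothed margin $\Phi=-\log(e^{\mathcal L}-1)$. The *terminal phase* begins once $\mathcal L<\log2$, that is, once $\Phi>0$.

## 3 Comparison in the terminal phase

The results of this section hold for any class sizes. They are proved in Appendix A.

### 3.1 NC in explicit neural networks

The baseline follows from Lyu and Li [11]. We include it for comparison.

**Proposition 3.1.** *If $\eta>0$ and the explicit head enters the terminal phase, then $\mathcal{NC}1\to0$.*

### 3.2 NC in Deep Equilibrium Models

**Lemma 3.2.** *For the DEQ head, the matrices*

$$P=W^TW+M^TM,\qquad Q=HH^T+\eta MM^T$$

*are constant in time.*

The corresponding laws for explicit layers involve differences instead of sums [1]. At the standard initialization, $P=I$. In the terminal phase, define

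$$\Lambda(t)=2\sqrt{K\|P\|}\,\log\Big(1+\frac{6\sqrt{\|Q\|}}{\Phi(t)}\Big).$$

**Theorem 3.3 (Terminal phase of a DEQ head).** *Suppose $\mathcal L(t_0)<\log2$.*

1. **Finite length.** *The parameters converge. After any time $t\ge t_0$, each of $W$ and $M$ travels a Frobenius distance of at most $\Lambda(t)$, and $H$ travels at most $\sqrt\eta\,\Lambda(t)$. The limit $M_\infty$ is singular. If $T=\infty$, then $\mathcal L\to0$.*

2. **Classifier.** *If $\mathcal L\to0$, every limit point of $\hat X$ has its columns in $\ker M_\infty$. If $P=I$, then $W_\infty$ is an isometry on $\ker M_\infty$, and $W_\infty W_\infty^T=S$ exactly when $\dim\ker M_\infty=K-1$.*

3. **Variability.** *Let $a^2$ be the smallest eigenvalue of $\Sigma_W(H(t_0))$, let $b^2$ be the largest eigenvalue of $\Sigma_B(H(t_0))$, and let $\delta=\Lambda(t_0)\sqrt{\eta/N}$. If $\delta<a$, then*
$$\mathcal{NC}1(t)\ge\Big(\frac{a-\delta}{b+\delta}\Big)^2\qquad\text{for all }t\in[t_0,T).$$

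4. **Generic failure of exact NC.** *Let $K\ge3$. For Lebesgue-almost every initialization, $\mathcal L\to0$ implies $\liminf(\mathcal{NC}2+\mathcal{NC}3)>0$.*

For example, take the standard initialization, initial features of bounded norm, and $\eta=1$. Once $\Phi\ge1$, we have $\delta=O(\sqrt{K/N}\log N)$. On a large dataset, the entire terminal phase therefore leaves the backbone almost where it was when the data were first fitted.

## 4 Comparison under imbalanced setting

The results of this section are proved in Appendix B.

### 4.1 Majority and minority classes

Suppose there are $K_A\ge2$ classes of size $n_A$ and $K_B\ge2$ classes of size $n_B$. Put $R=n_A/n_B$. Let $\chi\in\mathbb R^K$ be the unit vector that is orthogonal to $\mathbf 1$, constant on each of the two groups, and positive on group $A$.

Let $d_W$ be the distance between two minority classifier vectors divided by the distance between two majority ones. Define $d_X$ in the same way for the class means of $X$. In the next theorem, neither ratio depends on the pairs chosen.

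**Theorem 4.1 (Explicit and DEQ heads under imbalance).** *Let $\eta>0$, and use the standard initialization with $H(0)^TH(0)=s^2I_N$ for some $s>0$. For both heads, the flow exists for all time, $\mathcal L\to0$ and $\mathcal{NC}1\to0$. Moreover:*

**Explicit head.** *Every limit point of $R^{1/6}d_W$ and of $R^{-1/6}d_X$ lies in $[\frac12,2]$.*

**DEQ head.** *There is $\omega\in(0,1]$ such that*

$$W_\infty W_\infty^T=S-(1-\omega)\chi\chi^T. \tag{2}$$

*In particular, $d_W\to1$. Every limit point of $d_X$ lies in $\big[\frac{K_A-1}{K_A},\frac{K_B}{K_B-1}\big]$.*

So the distortion of the explicit head grows without bound in $R$. For the DEQ head, any two minority classifiers end at distance exactly $\sqrt2$, as do any two majority classifiers. The relative Frobenius error in $W_\infty W_\infty^T\approx S$ is below $1/\sqrt{K-1}$ for every $R$.

Finite length also makes the DEQ limit stable under perturbations of the initialization.

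**Corollary 4.2.** *In Theorem 4.1, replace $H(0)$ by a matrix with independent $\mathcal N(0,s^2/D)$ entries. As $D\to\infty$, the DEQ head enters the terminal phase with probability tending to one, and $W_\infty W_\infty^T$ converges in probability to the matrix in (2).*

### 4.2 Arbitrary class sizes

We now drop all symmetry assumptions.

**Definition 4.3.** A matrix $U'$ with $\mathbf 1^TU'=0$ is a *weak separator* of $H$ if all margins of $U'H$ are nonnegative. It is a *separator* if they are all positive. The matrix $H$ is *rigid* if every nonzero weak separator has rank $K-1$. We write $\varrho(H)$ for the Frobenius distance from $H$ to the set of non-rigid matrices.

The non-rigid matrices form a closed set, by compactness of the set of rank-deficient $U'$ of norm one. Hence $H$ is rigid exactly when $\varrho(H)>0$.

**Theorem 4.4 (Exact ETF for any class sizes).** *Suppose a DEQ head satisfies $\mathcal L(t_0)<\log2$ and $\varrho(H(t_0))>\sqrt\eta\,\Lambda(t_0)$. Then*

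$$W_\infty P^{-1}W_\infty^T=S .$$

*If $P=I$, then $T=\infty$ and*

$$\|WW^T-S\|_F=\Theta\Big(\frac1{\log^2t}\Big),\qquad \mathcal L=\Theta\Big(\frac1{t\log^4t}\Big),\qquad \sigma_{\min}(M)=\Theta\Big(\frac1{\log t}\Big).$$

The loss rate is the rate $1/(t(\log t)^{2-2/L})$ that [11] proves for networks of depth $L$, evaluated formally at $L=-1$.

The next theorem starts at time zero and makes no assumption on the trajectory.

**Theorem 4.5 (A simplex without collapse).** *Use the standard initialization. Suppose $H(0)$ is rigid, has a separator, and satisfies $\Sigma_W(H(0))\succ0$. There is $\eta_0>0$, depending on $H(0)$ and the labels, such that the following holds for every $\eta\in(0,\eta_0]$.*

**Explicit head.** *$\mathcal{NC}1\to0$.*

**DEQ head.** *The flow exists for all time and $WW^T\to S$ at the rate of Theorem 4.4, but $\liminf\mathcal{NC}1>0$.*

Repeating every sample $m$ times is equivalent, after rescaling time, to replacing $\eta$ by $\eta/m$. Thus the theorem also covers $\eta=1$ on a sufficiently repeated dataset. Its hypotheses hold for data labelled by a linear teacher, with no restriction on the ratios of the class sizes.

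**Proposition 4.6.** *Let $U_*$ have rank $K-1$ and satisfy $\mathbf 1^TU_*=0$. Let $C_k$ be the open cone on which coordinate $k$ of $U_*h$ is the unique largest one. Draw the samples of class $k$ independently from a distribution on $C_k$ with positive density. Almost surely there is $n_0$ such that the hypotheses of Theorem 4.5 hold whenever $n_1,\dots,n_K\ge n_0$.*

## 5 Conclusion

Gradient flow gives a linear DEQ head a provable geometric advantage under imbalance, as Sun and Shi anticipated. The mechanism is saturation of a conserved quantity, and it can produce a simplex classifier without variability collapse. The same limit makes the equilibrium equation singular, which is consistent with the instability they observed.

Our results concern training geometry for linear heads under unregularized gradient flow. They make no claim about test accuracy, and we report no experiments. We have not determined $\omega$ in (2). We also have not excluded $T<\infty$ in the full generality of Theorem 3.3, although we exclude it in Theorems 4.1 and 4.5.

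## Appendix A. Proofs for the terminal phase

Throughout the appendices, $c$ and $C$ denote positive constants that do not depend on time.

### A.1 Basic identities

**Proof of Lemma 3.2.** Since $UM=W$ and $MX=H$, equation (1) gives

$$W^T\dot W=-M^T\dot M,\qquad \dot HH^T=-\eta\dot MM^T.$$

Add the transposes. ∎

The same computation shows that the explicit head conserves $EE^T-W^TW$ and $HH^T-\eta E^TE$.

For the DEQ head, put $B=\sqrt{\|Q\|}$. Then $\|H\|\le B$ and $\|W\|_F\le\sqrt{K\|P\|}$. Substituting $W=UM$ into $P$ gives

$$P=M^T(I+U^TU)M,\qquad WP^{-1}W^T=U(I+U^TU)^{-1}U^T. \tag{3}$$

Define the speed $V\ge0$ by

$$V^2=-\dot{\mathcal L}=\|\dot W\|_F^2+\|\dot M\|_F^2+\eta\|U^TF\|_F^2,$$

with $\dot E$ in place of $\dot M$ for the explicit head. Then $\|\dot H\|_F\le\sqrt\eta\,V$. On a bounded time interval, $\int V\le\sqrt{t\,\mathcal L(0)}$. Hence the explicit flow exists for all time. For the DEQ head, $T<\infty$ implies that the parameters converge and that $M_\infty$ is singular.

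Let $p_{ij}$ be the softmax probability of class $j$ on sample $i$, and let $\ell_i$ be the loss of that sample. Since $e^{-q_{ij}}\le e^{\ell_i}-1\le e^{\mathcal L}-1$, all margins are at least $\Phi$. For any matrix $Z'$,

$$\langle F,Z'\rangle=\sum_{i,\,j\ne k(i)}p_{ij}\,q_{ij}(Z'),\qquad 1-e^{-\mathcal L}\le\sum_{i,\,j\ne k(i)}p_{ij}=\sum_i(1-e^{-\ell_i})\le\mathcal L. \tag{4}$$

Finally,

$$\dot\Phi=\frac{V^2}{1-e^{-\mathcal L}},\qquad 1-e^{-\mathcal L}=\frac1{1+e^{\Phi}}.$$

**Lemma A.1.** *Let $\xi$ be a direction in the space of head parameters along which every margin has derivative at least one. Then*

$$V\ge\frac{1-e^{-\mathcal L}}{\|\xi\|_F},\qquad V\le\|\xi\|_F\,\dot\Phi,\qquad \dot\Phi\ge\frac{1}{(1+e^\Phi)\|\xi\|_F^2}.$$

*Proof.* By (4), the derivative of $-\mathcal L$ along $\xi$ is at least $1-e^{-\mathcal L}$. Cauchy–Schwarz gives the first inequality. The other two follow from the formula for $\dot\Phi$. ∎

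### A.2 Explicit neural networks

**Proof of Proposition 3.1.** We use Theorem 4.4 of [11] in its multiclass cross-entropy form. It concerns gradient flow on a smooth homogeneous model whose summed loss falls below $\log2$. It states that every limit point of the normalized parameters is a positive multiple of a KKT point of

$$\min\tfrac12\|\theta\|^2\quad\text{subject to }q_{ij}\ge1\text{ for all }i,j.$$

Apply this to $\theta=(W,E,H/\sqrt\eta)$. At a KKT point, the conditions involving the column $h_i$ are exactly the optimality conditions of

$$\min\|h\|^2\quad\text{subject to }(Uh)_{k(i)}-(Uh)_j\ge1\ \text{ for all }j\ne k(i).$$

This problem is strictly convex and depends only on $k(i)$. Thus $\Sigma_W(EH)=0$ at every KKT point. Feasibility gives $\Sigma_B(EH)\ne0$. The claim follows because $\mathcal{NC}1$ is scale invariant and continuous at these points. ∎

### A.3 Deep Equilibrium Models

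**Proof of Theorem 3.3.**

*Part 1.* We apply Lemma A.1 with two directions. The first varies $W$ by $W/\Phi$. It has norm $\|W\|_F/\Phi$.

For the second, put $\tau=\Phi/(2\sqrt2B)$. Let $\Pi$ project onto the span of the right singular vectors of $U$ with singular value at least $\tau$. Varying $M$ by $-\Pi M$ varies $Z$ by $U\Pi H$.

The margins of $U(I-\Pi)H$ have absolute value at most $\sqrt2\,\tau B=\Phi/2$. Hence those of $U\Pi H$ are at least $\Phi/2$. Let $\Pi'$ be the corresponding left singular projection. Then

$$\tau\|\Pi M\|_F\le\|U\Pi M\|_F=\|\Pi'W\|_F\le\|W\|_F.$$

So $-(2/\Phi)\Pi M$ satisfies the hypothesis of Lemma A.1 and has norm at most $6B\|W\|_F/\Phi^2$.

Taking the better of the two directions,

$$V\le\sqrt{K\|P\|}\,\min\Big\{\frac1\Phi,\frac{6B}{\Phi^2}\Big\}\dot\Phi\le\sqrt{K\|P\|}\,\frac{12B}{\Phi(\Phi+6B)}\,\dot\Phi .$$

Integration gives $\int_t^TV\le\Lambda(t)$. This proves the length bounds and convergence.

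If $T=\infty$, the last inequality of Lemma A.1 forces $\Phi\to\infty$. The logits then diverge while $W$ and $H$ stay bounded, so $M_\infty$ is singular. The case $T<\infty$ was covered in Appendix A.1.

*Part 2.* If $\mathcal L\to0$, then $\|X\|_F\to\infty$, while $MX=H$ is bounded. This gives the first claim.

If $P=I$, then $W_\infty^TW_\infty=I-M_\infty^TM_\infty$. So $W_\infty$ is an isometry on $\ker M_\infty$, and the eigenvalue one of $W_\infty W_\infty^T$ has multiplicity $\dim\ker M_\infty$. Since $W_\infty^T\mathbf 1=0$, this multiplicity equals $K-1$ exactly when $W_\infty W_\infty^T=S$.

*Part 3.* By part 1, $\|H(t)-H(t_0)\|\le\sqrt N\delta$. For every $x\in\mathbb R^D$, the triangle inequality gives

$$x^T\Sigma_W(H(t))x\ge(a-\delta)^2\|x\|^2,\qquad x^T\Sigma_B(H(t))x\le(b+\delta)^2\|x\|^2 .$$

Sum these inequalities over the rows $x^T$ of $E(t)$ and divide.

*Part 4.* The discriminant of $P$ is a nonzero polynomial in the initial $(W,M)$. Hence $P$ has simple spectrum for almost every initialization.

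Suppose that $\mathcal L\to0$ and that $\mathcal{NC}2+\mathcal{NC}3\to0$ along a sequence of times. In the terminal phase, $\frac d{dt}\|W\|_F^2=2\langle F,Z\rangle>0$, so $W_\infty\ne0$. Along the sequence, $\bar X/\|\bar X\|_F\to\hat W_\infty^T$. It follows that $W_\infty W_\infty^T=\lambda S$ for some $\lambda>0$.

For $j\ne k$, the rows $w_k$ of $W$ and the columns $\bar x_k$ of $\bar X$ satisfy $(w_j-w_k)^T(\bar x_j-\bar x_k)\ge2\Phi$. Thus $\|\bar X\|_F\to\infty$. Since $M\bar X$ is bounded, $M_\infty W_\infty^T=0$. Therefore

$$PW_\infty^T=W_\infty^TW_\infty W_\infty^T=\lambda W_\infty^T .$$

So $\lambda$ is an eigenvalue of $P$ of multiplicity at least $K-1\ge2$, a contradiction. ∎

## Appendix B. Proofs under imbalanced learning

### B.1 Majority and minority classes

**Proof of Theorem 4.1.** We decompose the flow into modes, in the spirit of [8, 14]. One mode is two-dimensional and needs a separate calculation.

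*Step 1: invariant blocks.* From the standard initialization, nothing changes orthogonally to the span of $H(0)$. We may therefore assume $D=N$ and $H(0)=sI$.

For $G\in\{A,B\}$, let $\mathcal F_G\subset\mathbb R^K$ consist of the zero-sum vectors supported on group $G$, and put $\mathcal E_G=Y^T\mathcal F_G$. The map $Y/\sqrt{n_G}$ is an isometry from $\mathcal E_G$ onto $\mathcal F_G$. Let $\mathcal E_0\subset\mathbb R^N$ have as orthonormal basis the normalized indicator of the majority samples and minus the normalized indicator of the minority samples.

Consider parameters of the following form.

- On $\mathcal E_G$, the matrices $E$ and $H$ are scalars, and $W=r_GY/\sqrt{n_G}$.
- The space $\mathcal E_0$ is invariant under $E$ and $H$. On it, $W=\chi w$ for a row vector $w\in\mathbb R^2$.
- On the orthogonal complement of these spaces, $W=0$, $E=I$ and $H=sI$.

Then $Z$ has the same form as $W$, say with coefficients $z_A$, $z_B$ and $\gamma=(\gamma_A,\gamma_B)$.

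Put $\alpha_G=z_G/\sqrt{n_G}$ and $c_0=\sqrt{K/(K_AK_B)}$. A sample of group $G$ has margin $\alpha_G$ against the other classes of its own group. Against the classes of the other group $G'$, it has margin

$$\Big(1-\frac1{K_G}\Big)\alpha_G+\frac{c_0\gamma_G}{\sqrt{K_Gn_G}}. \tag{5}$$

Write $p_{GG}$ and $p_{GG'}$ for the corresponding softmax probabilities. The matrix $F$ also has the form of $W$, with positive coefficients

$$f_G=\sqrt{n_G}\,(K_Gp_{GG}+K_{G'}p_{GG'}),\qquad g_G=c_0K_{G'}\sqrt{K_Gn_G}\,p_{GG'} . \tag{6}$$

Here $f_G$ is the coefficient on $\mathcal E_G$, and $g=(g_A,g_B)$ is the coefficient on $\mathcal E_0$. The vector field (1) is therefore tangent to the set of such parameters, and the trajectory stays in this set.

*Step 2: one equation for all blocks.* Define $h(r)=\sqrt{s^2+\eta r^2}$ and $v(r)=\epsilon(r)h(r)$, where

$$\epsilon(r)=(1+r^2)^{1/2}\quad\text{(explicit)},\qquad \epsilon(r)=(1-r^2)^{-1/2}\quad\text{(DEQ)}.$$

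On $\mathcal E_G$, the conservation laws give $E=\epsilon(r_G)$ and $H=h(r_G)$. Hence

$$\dot r_G=v(r_G)f_G,\qquad z_G=r_Gv(r_G). \tag{7}$$

Now restrict all matrices to $\mathcal E_0$ and put $r=\|w\|$. For the explicit head, the conservation laws read

$$EE^T=I+w^Tw,\qquad HH^T=s^2I+\eta(E^TE-I).$$

For the DEQ head, they read

$$EE^T=(I-w^Tw)^{-1},\qquad HH^T=s^2I+\eta\big(I-(E^TE)^{-1}\big).$$

In both cases there are orthogonal matrices $O_1,O_2,O_3$ with

$$w=(r,0)O_1^T,\qquad E=O_1\operatorname{diag}(\epsilon,1)O_2^T,\qquad H=O_2\operatorname{diag}(h,s)O_3^T .$$

Let $o$ and $o'$ be the columns of $O_3$. Then $\gamma=rv\,o^T$. For $r>0$, equation (1) gives $\dot r=v\,go$. Differentiating $\gamma=wEH$ gives the following.

**Case 1 (explicit):** $\ \dot\gamma=g\,[X^TX+r^2H^TH+\eta r^2\epsilon^2I]$.

**Case 2 (DEQ):** $\ \dot\gamma=g\,[(1+r^2\epsilon^2)X^TX+\eta r^2\epsilon^2I]$.

In each case, $o'$ is an eigenvector of the bracket with eigenvalue $s^2\epsilon^2+\eta r^2\epsilon^2=v^2$.

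Put $y=\gamma/v(r)=r\,o^T$. Then $\dot y\,o=\dot r=v\,go$ and $\dot y\,o'=\dot\gamma o'/v=v\,go'$. Thus

$$\dot y=v(\|y\|)\,g,\qquad \gamma=v(\|y\|)\,y. \tag{8}$$

This also holds at $r=0$, where $\dot\gamma=s^2g$ and $v$, a smooth function of $r^2$, has zero time derivative.

*Step 3: global existence.* By (6)–(8), the quantities $r_A,r_B,y_A,y_B$ increase strictly from zero. In particular, all margins are nonnegative.

Fix a time $t_1\in(0,T)$. For $t\ge t_1$, equations (5)–(8) give

$$f_G\le Ce^{-cv(r_G)},\qquad g_G\le Ce^{-cv(\|y\|)}.$$

For the DEQ head, each $r\in\{r_A,r_B,\|y\|\}$ therefore satisfies

$$\dot r\le Cv(r)e^{-cv(r)}\le Cv(r)^{-2}\le C(1-r^2).$$

So $r$ cannot reach one in finite time. Hence $M$ stays invertible and $T=\infty$.

*Step 4: growth of the margins.* The correct class has probability at least $1/K$. By (5) and (6),

$$ce^{-\alpha_G}\le f_G\le Ce^{-(1-1/K_G)\alpha_G}.$$

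By (7), $\dot z_G=\big(v^2+\tfrac{r_G}2(v^2)'\big)f_G$. The factor in parentheses lies between $s^2$ and $C(1+z_G)^4$. For the explicit head this follows from $r_G\le z_G/s$. For the DEQ head it follows from $(1-r_G^2)^{-1}\le1+z_G^2/s^2$.

Integrating the two resulting differential inequalities gives

$$1\le\liminf\frac{\alpha_G}{\log t}\le\limsup\frac{\alpha_G}{\log t}\le\frac{K_G}{K_G-1}. \tag{9}$$

Thus $\mathcal L\to0$. The matrix $\Sigma_W(X)$ is constant and the class means separate without bound, so $\mathcal{NC}1\to0$.

*Step 5: geometry.* The matrix $WW^T$ equals $r_G^2$ on $\mathcal F_G$ and $\|y\|^2$ on the span of $\chi$. Within group $G$, two classifier vectors are at distance $\sqrt2\,r_G$. Two class means are at distance $v(r_G)\sqrt{2/n_G}=\sqrt2\,\alpha_G/r_G$. Hence

$$d_W=\frac{r_B}{r_A},\qquad d_X=\frac{\alpha_B}{\alpha_A}\cdot\frac1{d_W}.$$

By (9), the limit points of $\alpha_B/\alpha_A$ lie in $\big[\frac{K_A-1}{K_A},\frac{K_B}{K_B-1}\big]\subset[\frac12,2]$.

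For the explicit head, $z_G\sim\sqrt\eta\,r_G^3$. Therefore $d_W\sim(\alpha_B/\alpha_A)^{1/3}R^{-1/6}$ and $d_X\sim(\alpha_B/\alpha_A)^{2/3}R^{1/6}$.

For the DEQ head, $z_G\to\infty$ forces $r_G\to1$. This gives (2) with $\omega=\lim\|y\|^2$, and it gives the claim about $d_X$. ∎

**Proof of Corollary 4.2.** In suitable orthonormal coordinates on its span, the Gaussian initial matrix equals $(H(0)^TH(0))^{1/2}$. This converges in probability to $sI_N$. It therefore suffices to prove that $W_\infty$ is continuous in $H(0)$ at $sI_N$.

Given $\varepsilon>0$, choose $t_1$ such that $\Lambda(t_1)<\varepsilon$ on the trajectory of Theorem 4.1. Every sufficiently close initialization has a solution on $[0,t_1]$. At time $t_1$, this solution is within $\varepsilon$ of that trajectory, is in the terminal phase, and has $\Lambda(t_1)<\varepsilon$. By Theorem 3.3, the two limiting classifiers differ by at most $3\varepsilon$. ∎

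### B.2 Arbitrary class sizes

Put $\kappa=K-1-\operatorname{tr}(WP^{-1}W^T)$. We write $\asymp$ for equality up to constant factors as $t\to T$.

**Lemma B.1.** *Suppose the DEQ parameters converge, $M_\infty$ is singular and $H_\infty$ is rigid. Then*

$$\sigma_{K-1}(U)\asymp\|U\|\to\infty,\qquad \kappa\asymp\|U\|^{-2},\qquad WP^{-1}W^T\to S .$$

*Proof.* By (3), $(1+\|U\|^2)\sigma_{\min}(M)^2\ge\lambda_{\min}(P)>0$. Hence $\|U\|\to\infty$.

All margins are at least $\Phi(0)$. Thus every limit point of $U/\|U\|$ is a nonzero weak separator of $H_\infty$, and so has rank $K-1$. The limit points form a compact set, which gives $\sigma_{K-1}(U)\asymp\|U\|$.

For late times, the range of $U$ is therefore $\mathbf 1^\perp$. By (3), the eigenvalues of $S-WP^{-1}W^T$ on this space are $1/(1+\sigma_j(U)^2)$ for $1\le j\le K-1$. The remaining claims follow. ∎

**Proof of Theorem 4.4.** Theorem 3.3 and the bound on $\varrho$ show that $H_\infty$ is rigid. Lemma B.1 then gives the first claim.

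Let $P=I$. We adapt the normalized-margin argument of [11]. Put $\nu=\langle F,Z\rangle$. By (1) and (4),

$$\dot\kappa=-2\nu,\qquad \nu\ge\Phi(1-e^{-\mathcal L}).$$

Consider late times, and let $\Pi$ project onto the row space of $U$. By (3), $MM^T=(I+U^TU)^{-1}$, so $\|\Pi M\|_F^2=\kappa$. Also $\langle-\Pi M,\dot M\rangle=\nu$. Cauchy–Schwarz gives $V^2\ge\nu^2/\kappa$. Therefore

$$\dot\Phi\ge\frac{\nu\Phi}{\kappa}=-\frac{\Phi\dot\kappa}{2\kappa}. \tag{10}$$

Thus $\Phi^2\kappa$ is nondecreasing, and Lemma B.1 gives $\|U\|\le C\Phi$. Conversely, $\Phi\le\sqrt2B\|U\|$. Hence

$$\Phi\asymp\|U\|\to\infty,\qquad \kappa\asymp\Phi^{-2},\qquad \mathcal L\asymp e^{-\Phi}.$$

Inequality (10) now gives $\dot\Phi\ge ce^{-\Phi}\Phi^4$. For the reverse bound, we have $\|E\|^2=1+\|U\|^2$, and (4) gives $\|F\|_F\le\sqrt2\,\mathcal L$. Equation (1) then gives $V\le C\mathcal L\Phi^2$, so $\dot\Phi\le Ce^{-\Phi}\Phi^4$.

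Since $\Phi\to\infty$ and $\dot\Phi$ is bounded, $T=\infty$. Integration gives $t\asymp e^\Phi/\Phi^4$, and hence $\Phi\sim\log t$. The three rates follow from $\|WW^T-S\|_F\asymp\kappa$, $\mathcal L\asymp e^{-\Phi}$ and $\sigma_{\min}(M)=1/\|E\|$. ∎

**Proof of Theorem 4.5.** Choose a separator $U_*$ whose margins on $H(0)$ are at least two. Choose

$$0<\delta_0<\min\Big\{\varrho(H(0)),\ \sqrt{N\lambda_{\min}(\Sigma_W(H(0)))}\Big\}$$

so small that the margins of $U_*H$ are at least one on the ball $\|H-H(0)\|_F\le\delta_0$. Put

$$L_0=\|U_*\|_F(1+N\log K),\qquad \Lambda_0=2\sqrt K\log\big(1+6\sqrt{\|H(0)\|^2+1}\big).$$

Choose $\eta_0\in(0,1]$ with $\sqrt{\eta_0}\,(L_0+\Lambda_0)<\delta_0$.

For both heads, the conservation laws give $\|E^{-1}\|\le1$. While $H$ is in the ball, Lemma A.1 applies to the variation $U_*E^{-1}$ of $W$. It gives

$$V\le\|U_*\|_F\,\dot\Phi,\qquad \dot\Phi\ge\frac1{(1+e^\Phi)\|U_*\|_F^2}.$$

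We have $\Phi(0)\ge-N\log K$. So as long as $\Phi\le1$, the matrix $H$ travels at most $\sqrt\eta\,L_0$ and cannot leave the ball. It follows that $\Phi$ reaches one in finite time, unless the flow ceases to exist first.

**Case 1 (explicit).** The flow is global, so it enters the terminal phase. Proposition 3.1 applies.

**Case 2 (DEQ).** Suppose that $T<\infty$ and $\Phi<1$ throughout. Then Lemma B.1 applies, and $\kappa\to0$. Since $p_{ij}\le e^{-q_{ij}}$, equation (4) gives $\langle F,Z\rangle\le NK$. As $\dot\kappa=-2\langle F,Z\rangle$, we obtain

$$\kappa(t)\le2NK(T-t).$$

For late times, varying $M$ by $-U^\dagger U_*M$ varies $Z$ by $U_*H$. This direction has norm at most $\|U_*\|_F/\sigma_{K-1}(U)\le C\sqrt\kappa$. Because $\Phi<1$, Lemma A.1 gives

$$V^2\ge\frac c\kappa\ge\frac{c'}{T-t}.$$

This contradicts $\int_0^TV^2\le\mathcal L(0)$.

Hence $\Phi(t_0)=1$ for some $t_0<T$. At this time, $\Lambda(t_0)\le\Lambda_0$ and

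$$\varrho(H(t_0))>\delta_0-\sqrt\eta\,L_0>\sqrt\eta\,\Lambda(t_0).$$

So Theorem 4.4 applies with $P=I$.

By Theorem 3.3, $H$ stays in the ball forever. On the ball, the smallest eigenvalue of $\Sigma_W(H)$ is bounded below by a positive constant, and $\Sigma_B(H)$ is bounded above. Summing over the rows of $E$, as in part 3 of Theorem 3.3, gives $\liminf\mathcal{NC}1>0$. ∎

**Proof of Proposition 4.6.** The matrix $U_*$ is a separator. Almost surely, $\Sigma_W\succ0$ once some class has more than $D$ samples. It remains to prove rigidity.

Suppose that $U'$, with $\mathbf 1^TU'=0$, has nonnegative margins on all the cones $C_k$. Denote the rows of $U'$ and $U_*$ by $u'_k$ and $u^*_k$.

The matrix $U_*$ maps onto $\mathbf 1^\perp$. Hence $\overline C_j\cap\overline C_k$ contains a relatively open subset of the hyperplane $(u_j^*-u_k^*)^\perp$. The functional $u'_j-u'_k$ vanishes on this subset, so

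$$u'_j-u'_k=c_{jk}(u^*_j-u^*_k)$$

for some scalar $c_{jk}$. Sum this identity around any triangle of classes. Since the $u_k^*$ are affinely independent, all the $c_{jk}$ are equal. Therefore $U'$ is a multiple of $U_*$.

Consequently, every $U'$ with $\mathbf 1^TU'=0$, norm one and rank below $K-1$ has a negative margin on an open subset of some $C_k$. Almost surely the samples are dense in their cones, so each such $U'$ has a negative margin on some sample.

Having a negative margin on a given sample is an open condition on $U'$, and these matrices form a compact set. So finitely many samples exclude all of them. Every dataset containing those samples is rigid. ∎
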